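\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\sP}{\mathsf P}
\newcommand{\st}{\mathsf t}
\newcommand{\sw}{\mathsf w}
\newcommand{\uu}{\underline u}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

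\begin{document}
\title{Large deviations and the onset of feature learning\\ for Gaussian neural networks in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian fully connected neural networks of any fixed depth and of width $n$, evaluated at $m$ random inputs of dimension $d$, where $m$ grows like a non-integer power of $d$ larger than one. We prove a large deviation principle with speed $m$ for the unscaled output. If $m\ll\sqrt{nd}$, the rate function is that of the limiting Gaussian process. If $m$ is of order $\sqrt{nd}$, it is the infimal convolution of that quadratic function with an explicit variation norm. We then compute the Bayesian evidence and the posterior predictive law for targets that depend on finitely many directions. The network predicts like the Gaussian process up to a sharp threshold $m=\alpha_c\sqrt{nd}$, which is much smaller than $n$. Beyond it the network does strictly better, and its learning curve is given by a convex problem. The results cover ReLU and the usual smooth activations.
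\end{abstract}

\section{Introduction}

A wide neural network with independent Gaussian parameters is close to a Gaussian process \cite{Neal,Hanin}, and it remains so after conditioning on a fixed data set \cite{Hron}. This approximation hides one of the main reasons for using neural networks. A Gaussian process has a fixed kernel, so it cannot discover that a target depends on a few directions of a high dimensional input. Conditioning on $m$ observations reweights the prior by a factor which is exponential in $m$. Hence deciding when a network stops behaving like a Gaussian process is a problem of large deviations with speed $m$.

We consider the following model. Fix a depth $L\geq1$ and an activation $\sigma:\R\to\R$. Let $n_0=d$, let $n_1,\ldots,n_L$ be the hidden widths, and let $n_{L+1}=1$. For $x\in\R^d$ put
\begin{equation}\label{eq:model}
Z_i^{(1)}(x)=b_i^{(1)}+\sum_{j=1}^{d}W_{ij}^{(1)}x_j,\qquad
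Z_i^{(\ell+1)}(x)=b_i^{(\ell+1)}+\sum_{j=1}^{n_\ell}W_{ij}^{(\ell+1)}\sigma(Z_j^{(\ell)}(x))\quad(1\leq\ell\leq L).
\end{equation}
The parameters are independent, with $b_i^{(\ell)}\sim\mathcal N(0,C_b)$ and $W_{ij}^{(\ell+1)}\sim\mathcal N(0,C_W/n_\ell)$, where $C_b,C_W>0$. The output is $Z:=Z_1^{(L+1)}$.

Large deviations for \eqref{eq:model} were studied by Macci, Pacchiarotti and Torrisi \cite{MPT}. For widths of order $n$ and finitely many inputs, they proved a large deviation principle (LDP) with speed $n$ for $Z/\sqrt n$. They also proved that, at every slower speed, the deviations are those of the Gaussian process. Their LDP was extended to unbounded activations, to compact sets of inputs and to convolutional networks in \cite{Vogel,ABH,MPPTT,BDL}, and it was used in \cite{PTZ} to describe feature learning under a likelihood tempered by the factor $n$. In all these papers the input dimension and the input set are fixed.

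For growing data sets, most of the literature concerns $m$ proportional to $n$. There are exact results for linear networks \cite{HZ}, results for weakly nonlinear ones \cite{HJ}, a reduction to a linear model when the target is drawn from the prior \cite{CTBB}, and predictions from statistical physics \cite{LS,Pacelli} in which the departure from the Gaussian process is governed by $m/n$. The work closest to ours is that of Rubin, Davidovich and Ringel \cite{RDR}. They relate sample complexity to the prior probability that the output is aligned with the target. By heuristic scaling arguments, a computation for a shallow network and simulations, they find that about $\sqrt{n/d}$ neurons specialize, which corresponds to a cost of order $\sqrt{nd}$. They also propose, as heuristic rules, that specialized neurons create a spike in the kernel and that later layers transmit it. This mechanism and its scale should be credited to them.

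In this paper $d$, $m$ and the widths diverge together, with $d^p\ll m\ll d^{p+1}$ for an arbitrary integer $p\geq1$. In this range, regression with a rotation invariant kernel learns at most the polynomial part of degree $p$ of the target \cite{GMMM}. For equal widths $n$ and $m/\sqrt{nd}\to\alpha\in[0,\infty)$, our results are the following.
\begin{itemize}
\item An LDP with speed $m$, conditional on the inputs, for the empirical Hermite coefficients of the unscaled output (Theorem \ref{th:LDP}). The rate function is explicit. It is Gaussian if and only if $\alpha=0$.
\item The limits of the Bayesian evidence and of the predictive law at a new input, for the ordinary, untempered posterior (Theorem \ref{th:post}). The limiting predictor solves a least squares problem penalized by a variation norm.
\item A sharp threshold $\alpha_c$ (Corollary \ref{cor:threshold}). For $\alpha\leq\alpha_c$ the limiting predictor is that of the Gaussian process. For $\alpha>\alpha_c$ its error is strictly smaller, and this error tends to zero as $\alpha\to\infty$.
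\end{itemize}
Here $m/n\to0$ polynomially fast. Thus $n\gg m$ does not justify the Gaussian approximation of the posterior: the critical width is $m^2/(\alpha_c^2d)$. To our knowledge, the rate function, the threshold and the learning curve are new for deep networks even as predictions.

As in \cite{MPT}, we follow the conditional covariance matrices from layer to layer. These matrices now have size $m$, their eigenvalues live on $p+2$ different scales, and the rare events of interest change them by a non-negligible amount. The main idea is to use a norm in which matrices form a Banach algebra under the \emph{entrywise} product. In this algebra, every perturbation which can be produced at cost $O(m)$ has asymptotically vanishing square. So each nonlinear layer acts linearly on such perturbations, and the network reduces to a sum of single neuron contributions. Linearizations of kernel matrices on \emph{typical} events are well known \cite{EK,GMMM,FW}. Ours holds outside events of probability $e^{-Rm}$, for every $R$.

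Section \ref{sec:main} contains the statements and Section \ref{sec:proofs} the proofs. In Section \ref{sec:relu} we specialize to ReLU networks and compute a learning curve in closed form.

\section{Main results: statements and remarks}\label{sec:main}

All limits are taken as $d\to\infty$, and $m,n_1,\ldots,n_L$ depend on $d$. We use two hypotheses.

\begin{condition}\label{cond:sigma}
The function $\sigma$ is Lipschitz and not affine. There is a finite set $\Sigma\subset\R$ such that $\sigma'$ exists and is Lipschitz on each component of $\R\setminus\Sigma$.
\end{condition}

\begin{condition}\label{cond:size}
For some integer $p\geq1$, the ratio $\log m/\log d$ eventually stays in a compact subset of $(p,p+1)$. Moreover
$$\lambda_\ell:=\lim_{d\to\infty}\frac{m^2}{d\,n_\ell}\in[0,\infty)\qquad(\ell=1,\ldots,L).$$
\end{condition}

Condition \ref{cond:sigma} holds for ReLU, leaky ReLU, tanh, erf, softplus, GELU and SWISH.

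The inputs $x_1,\ldots,x_m$ are independent and uniform on the sphere of radius $\sqrt d$ in $\R^d$. We fix $k\geq1$ and denote by $u_\mu\in\R^k$ the first $k$ coordinates of $x_\mu$. By rotation invariance, any other $k$ orthonormal directions would do. We write $Z(\underline x)=(Z(x_\mu))_{\mu\leq m}$ and $f(\uu)=(f(u_\mu))_{\mu\leq m}$. Let $\Pi$ be the orthogonal projection of $\R^m$ onto the evaluations at $x_1,\ldots,x_m$ of the polynomials of degree at most $p$ in $d$ variables, and let $\Pi^\perp=I-\Pi$.

The limiting Gaussian process has covariance $\kappa^{(L)}(\langle x,x'\rangle/d)$. Here $\kappa^{(0)}(t)=C_b+C_Wt$ and
$$\kappa^{(\ell)}(t)=C_b+C_W\E[\sigma(N_1)\sigma(N_2)],$$
where $(N_1,N_2)$ is centered Gaussian with variances $\kappa^{(\ell-1)}(1)$ and covariance $\kappa^{(\ell-1)}(t)$. By Mehler's formula, $\kappa^{(\ell)}(t)=\sum_{j\geq0}\kappa^{(\ell)}_jt^j$ with nonnegative coefficients. For $\ell\geq1$ they are all positive, because $\sigma$ is not a polynomial and $\kappa_0^{(\ell-1)},\kappa_1^{(\ell-1)}>0$. We set
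$$a_\ell:=\kappa_1^{(\ell)},\qquad b_\ell:=\sum_{j\geq2}\kappa_j^{(\ell)},\qquad \tau^2:=\sum_{j>p}\kappa_j^{(L)},\qquad\chi_\ell:=\frac{C_Wa_L}{a_\ell},\qquad\Lambda_\ell:=\chi_\ell\lambda_\ell .$$

Let $\gamma$ be the standard Gaussian law on $\R^k$, let $U\sim\gamma$, and let $N$ be an independent standard Normal variable. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. Let $\cH\subset L^2(\gamma)$ be the orthogonal complement of the polynomials of degree at most $p$, and let $\sP$ be the projection onto $\cH$. The normalized Hermite polynomials $(H_i)_{i\geq1}$ of degree larger than $p$ identify $\cH$ with $\ell^2\subset\R^{\mathbb N}$.

For $\omega=(\ell,t,v,s)$, with $1\leq\ell\leq L$, $t\in\R$, $v\in\R^k\setminus\{0\}$ and $s>0$, define
\begin{equation}\label{eq:atoms}
\psi_\omega(u):=\E\Big[\sigma\Big(t+\sqrt{a_{\ell-1}}\,\langle v,u\rangle+\sqrt{a_{\ell-1}s+b_{\ell-1}}\,N\Big)\Big],\qquad h(v,s):=|v|^2+s-1-\log s.
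\end{equation}
Let $\cB\subset\cH$ be the closed convex hull of the functions $\pm\sqrt{\Lambda_\ell/h(v,s)}\;\sP\psi_\omega$. Since $\psi_\omega$ is $C|v|$-Lipschitz and $h(v,s)\geq|v|^2$, the set $\cB$ is bounded in $L^4(\gamma)$. The variation norm and its dual are
$$\|g\|_\cB:=\inf\{c\geq0:g\in c\cB\}\in[0,\infty],\qquad
\|\rho\|_*:=\sup_\omega\sqrt{\frac{\Lambda_\ell}{h(v,s)}}\;|\langle\rho,\psi_\omega\rangle|\qquad(g,\rho\in\cH).$$

\begin{theorem}[Large deviations]\label{th:LDP}
Assume Conditions \ref{cond:sigma} and \ref{cond:size}. There are sets $\Omega_d$ of input configurations, with probability tending to one, such that the following holds for every choice of $(x_1,\ldots,x_m)\in\Omega_d$. The random sequences
$$\mathcal Z_d:=\Big(\frac1m\big\langle\Pi^\perp Z(\underline x),H_i(\uu)\big\rangle\Big)_{i\geq1}$$
satisfy the LDP on $\R^{\mathbb N}$, with the product topology, with speed $m$ and good rate function
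\begin{equation}\label{eq:rate}
\mathcal I(f):=\min_{g\in\cH}\Big\{\frac{\|f-g\|^2}{2\tau^2}+\|g\|_\cB\Big\}\quad\text{if }f\in\cH,\qquad\mathcal I(f):=\infty\quad\text{otherwise}.
\end{equation}
\end{theorem}

Now let $y_\mu=f_*(u_\mu)+\epsilon_\mu$, where $f_*\in L^4(\gamma)$. The $\epsilon_\mu$ are i.i.d.\ with a fixed centered law with finite fourth moment (possibly $\epsilon_\mu=0$), and they are independent of the inputs. Fix $\varsigma>0$ and put $\bar\tau^2:=\varsigma^2+\tau^2$. The \emph{evidence} is the expectation over the network parameters
$$\mathcal M_d:=\E\big[(2\pi\varsigma^2)^{-m/2}e^{-|y-Z(\underline x)|^2/(2\varsigma^2)}\big].$$
The \emph{posterior} is the prior reweighted by the integrand. Let $\pi_x$ be the posterior law of $Z(x)$. Define
\begin{equation}\label{eq:lasso}
\widehat g:=\operatorname*{argmin}_{g\in\cH}\Big\{\frac{\|\sP f_*-g\|^2}{2\bar\tau^2}+\|g\|_\cB\Big\},\qquad\widehat f:=(f_*-\sP f_*)+\widehat g .
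\end{equation}

\begin{theorem}[Evidence and predictions]\label{th:post}
Assume Conditions \ref{cond:sigma} and \ref{cond:size}. Then, in probability,
\begin{equation}\label{eq:evidence}
-\frac1m\log\mathcal M_d\to\mathfrak F:=\frac12\log(2\pi\bar\tau^2)+\frac{\E\epsilon_1^2+\|f_*-\widehat f\|^2}{2\bar\tau^2}+\|\widehat g\|_\cB .
\end{equation}
Moreover, let $x$ be a new independent input, with first $k$ coordinates $u$. Then the $1$-Wasserstein distance between $\pi_x$ and $\mathcal N(\widehat f(u),\tau^2)$ tends to zero in probability. In particular, so does the difference between the posterior mean of $Z(x)$ and $\widehat f(u)$.
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
In Theorem \ref{th:post}, let $n_1=\cdots=n_L=n$, $m/\sqrt{nd}\to\alpha$ and $\sP f_*\neq0$. Let $\mathcal R(\alpha):=\|f_*-\widehat f\|^2$ be the error of the limiting predictor, and put
$$\alpha_c:=\bar\tau^2\Big(\sup_\omega\sqrt{\frac{\chi_\ell}{h(v,s)}}\;|\langle\sP f_*,\psi_\omega\rangle|\Big)^{-1}.$$
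Then $0<\alpha_c<\infty$. If $\alpha\leq\alpha_c$, then $\widehat g=0$ and $\mathcal R(\alpha)=\|\sP f_*\|^2$. If $\alpha>\alpha_c$, then $\mathcal R(\alpha)<\|\sP f_*\|^2$. Finally, $\mathcal R(\alpha)\to0$ as $\alpha\to\infty$.
\end{corollary}

\begin{remark}
If all the $\lambda_\ell$ vanish, then $\cB=\{0\}$, $\mathcal I(f)=\|f\|^2/(2\tau^2)$ and $\widehat g=0$. The same conclusions hold for the Gaussian process itself: set $\Xi_\ell=0$ in the proofs. This case is the high dimensional counterpart of the moderate deviations in \cite{MPT}. In general, $\mathcal I(f)$ takes its Gaussian value exactly when $\|f\|_*\leq\tau^2$, and it grows at most linearly along any direction of finite variation norm.
\end{remark}

\begin{remark}
The quantities in \eqref{eq:atoms} have a simple meaning. With probability about $e^{-dh(v,s)/2}$, the normalized linear part of a neuron of layer $\ell$ has component $v$ in the $k$ relevant directions and squared norm $s$ in the others. Its mean $t$ can be chosen at no cost on this scale. The average response of many such neurons is $\psi_\omega$, and it reaches the output covariance with gain $\chi_\ell$. All layers can contribute, but their contributions add up and do not compose.
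\end{remark}

\begin{remark}
We do not treat $\lambda_\ell=\infty$, integer values of $\lim\log m/\log d$, or $C_b=0$. Predictions converge in probability, which gives convergence of the test error for bounded continuous losses, such as any truncation of the square loss. The results concern the exact posterior, and say nothing about the time needed to sample from it.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

After some preliminaries we develop the entrywise calculus and deduce a representation of the output covariance. We then analyze one neuron, derive two matching estimates for the network, and prove the theorems.

Inequalities are meant for large $d$. The letters $C,c$ denote positive constants, and $\delta_d$ denotes $d^{-c}$ for some $c>0$. All three may change from line to line. We put $D:=m/d$. By Condition \ref{cond:size},
\begin{equation}\label{eq:scales}
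1/D\leq\delta_d,\qquad d^p/m\leq\delta_d,\qquad1+m/d^2\leq\delta_dD,\qquad n_\ell\geq c\,mD .
\end{equation}
For vectors, $|\cdot|$ and $|\cdot|_q$ are the Euclidean and $\ell^q$ norms, $\one$ is the vector of ones, and $(e_\mu)$ is the canonical basis. For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Functions act entrywise, and $\odot$ is the entrywise product.

\subsection{Preliminaries}

We refer to \cite{DZ} for the terminology of large deviations. Let $F$ be a locally Lipschitz, integrable function of a standard Gaussian vector. Then \cite{Pisier}
\begin{equation}\label{eq:pisier}
\|F-\E F\|_q\leq C\sqrt q\,\big\||\nabla F|\big\|_q\qquad(q\geq2).
\end{equation}
If $F$ is $B$-Lipschitz, the logarithmic Sobolev inequality gives (see \cite{BG})
\begin{equation}\label{eq:herbst}
P(|F-\E F|>t)\leq2e^{-t^2/(2B^2)},\qquad\E e^{\beta F^2}\leq e^{2\beta\E F^2}\quad\text{for }0\leq\beta\leq1/(4B^2).
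\end{equation}
We also use Theorems 5.48 and 5.62 in \cite{Vershynin}. Let $V_1,\ldots,V_n$ be i.i.d.\ in $\R^M$, with $A=\E V_1V_1^T$. Then
\begin{equation}\label{eq:rows}
\E\Big\|\frac1n\sum_jV_jV_j^T-A\Big\|\leq\sqrt{\|A\|\vartheta}+\vartheta,\qquad\vartheta:=\frac{C\log\min\{n,M\}}n\,\E\max_j|V_j|^2 .
\end{equation}
If $A=I$ and $|V_j|^2=M\geq n$, the matrix $\Gamma=(\langle V_i,V_j\rangle/M)_{ij}$ satisfies
\begin{equation}\label{eq:columns}
\E\|\Gamma-I\|\leq C\Big(\log n\;\E\max_i\sum_{j\neq i}\Gamma_{ij}^2\Big)^{1/2}.
\end{equation}

Let $X$ be the matrix with rows $x_\mu$, and let $S:=XX^T/d$. Choose orthonormal spherical harmonics $Y_{ji}$ of degree $j$, with $Y_{01}=1$ and $Y_{1i}$ the coordinate functions. Here $i\leq B_j\sim d^j/j!$. The addition formula reads
$$B_j^{-1}\sum_iY_{ji}(x)Y_{ji}(x')=Q_j(\langle x,x'\rangle/d),$$
where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$ (see \cite{GMMM}). We have $Q_0=1$ and $Q_1(t)=t$. The coefficients of $Q_j(t)-t^j$ are $O(1/d)$, and $|Q_j(t)|\leq C(|t|+d^{-1/2})^j$. Let $\Psi$ be the matrix with rows $(Y_{ji}(x_\mu))_{j\leq p,i}$. Its range is the range of $\Pi$. For $w\in\R^d$ we write $w=(w',w'')\in\R^k\times\R^{d-k}$.

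\begin{definition}\label{def:represents}
A sequence of vectors $r\in\R^m$ \emph{represents} $\rho\in\cH$ if $|r|_4^4\leq Cm$, $|\Pi r|\leq\delta_d\sqrt m$, and
\begin{equation}\label{eq:ulln}
\Big|\frac1m\langle\Pi^\perp r,\varphi(Xw)\rangle-\E\big[\rho(U)\varphi(\langle w',U\rangle+|w''|N)\big]\Big|\leq o(1)\,|w|,
\end{equation}
uniformly over $w\in\R^d$ and $1$-Lipschitz functions $\varphi$. This property is linear in $(r,\rho)$.
\end{definition}

\begin{lemma}\label{lem:data}
Fix countably many $\rho\in\cH\cap L^4(\gamma)$, and countably many $F$ with $F(U,\epsilon_1)$ integrable. There are sets $\Omega_d$ of data, with probability tending to one, such that along every sequence of data in $\Omega_d$ we have
\begin{equation}\label{eq:design}
\|\Psi^T\Psi/m-I\|\leq\delta_d,\qquad\|Q_{p+1}(S)-I\|\leq\delta_d,
\end{equation}
each $\rho(\uu)$ represents $\rho$, the vector $(\epsilon_\mu)$ represents $0$, and $m^{-1}\sum_\mu F(u_\mu,\epsilon_\mu)\to\E F(U,\epsilon_1)$.
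\end{lemma}

\begin{proof}
By a diagonal argument it suffices to prove each assertion in probability. The rows of $\Psi$ have squared norm $O(d^p)$, so the first bound in \eqref{eq:design} follows from \eqref{eq:rows}. Outside an event of superpolynomially small probability, the off-diagonal entries of $S$ are at most $d^{-1/2}\log d$ in absolute value. So \eqref{eq:columns} bounds $\E\|Q_{p+1}(S)-I\|$ by $(m/d^{p+1})^{1/2}$ times a power of $\log d$.

The density of a fixed number of coordinates of $x_\mu$, with respect to the standard Gaussian law, is bounded and equals $1+O((1+|u|^4)/d)$. This gives the laws of large numbers, and in particular $|r|_4^4\leq Cm$ for $r=\rho(\uu)$ and $r=(\epsilon_\mu)$. The projection of $\rho$ onto the harmonics of degree at most $p$ is invariant under the rotations fixing $u$, hence it is a polynomial in $u$ of degree at most $p$. As $\rho\in\cH$, the density estimate shows that its norm is $O(1/d)$. Therefore $\E|\Psi^Tr/m|^2\leq Cd^p/m+C/d^2$, which gives $|\Pi r|\leq\delta_d\sqrt m$.

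In \eqref{eq:ulln} we may assume $|w|=1$ by scaling, and $\varphi(0)=0$ because neither term sees constants. Since $\|X\|\leq C\sqrt m$, we may then replace $\Pi^\perp r$ by $r$. For fixed $\varphi$, symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} give
$$\E\sup_{|w|=1}\frac1m\big|\langle r,\varphi(Xw)\rangle-\E\langle r,\varphi(Xw)\rangle\big|\leq C\sqrt{d/m}.$$
The mean converges to the Gaussian expression uniformly in $w$, by the density estimate for $k+1$ coordinates. Finally, our functions $\varphi$ form a totally bounded set for the norm $\sup_t|\varphi(t)|/(1+|t|)^{3/2}$, and $m^{-1}\sum_\mu|r_\mu|(1+|\langle w,x_\mu\rangle|)^{3/2}\leq C$ by H\"older's inequality. This gives uniformity in $\varphi$.
\end{proof}

Until further notice the data are deterministic and belong to $\Omega_d$. We introduce the reference matrix
$$K:=I+\sum_{j=0}^pQ_j(S).$$
It commutes with $\Pi$ and $K\Pi^\perp=\Pi^\perp$. By \eqref{eq:design}, $\|Q_j(S)\|\leq Cm/d^j$ for $j\leq p$, and
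\begin{equation}\label{eq:K}
K-I\succeq\delta_d^{-1}\Pi,\qquad\|K\|\leq Cm,\qquad\|K-\one\one^T\|\leq CD,\qquad\|K-\one\one^T-S\|\leq\delta_dD .
\end{equation}
If $|w|=1$, then $\langle w,x\rangle^2-1$ is a harmonic of degree two with bounded norm. Hence
\begin{equation}\label{eq:l4}
|Xw|_4^4\leq Cm+CB_2\|Q_2(S)\|\leq C(m+d^2)\leq\delta_dDd^2\qquad(|w|=1).
\end{equation}

\subsection{A calculus for entrywise products}

Let $\Theta:=\{\theta\in\R^m:\theta^TK\theta\leq1\}$, and put
$$|v|_K:=\sup_{\theta\in\Theta}\langle\theta,v\rangle=|K^{-1/2}v|,\qquad\|M\|_K:=\sup_{\theta,\theta'\in\Theta}\theta^TM\theta'=\|K^{-1/2}MK^{-1/2}\| .$$
We have $|\theta|\leq1$ on $\Theta$, $\|M\|_K\leq\|M\|$ and $|\one|_K\leq1$. Since $K_{\mu\mu}=p+2$, we also have $|v|_\infty\leq C|v|_K$ and $|Me_\mu|_K\leq C\|M\|_K$. We write $M\approx M'$ if $\|M-M'\|_K\leq\delta_d$.

\begin{lemma}\label{lem:algebra}
We have $\|M\odot M'\|_K\leq C\|M\|_K\|M'\|_K$ and $|v\odot v'|_K\leq C|v|_K|v'|_K$. Moreover $S^{\odot j}\approx Q_j(S)$ for $j\leq p+1$, and $S_0:=S-I$ satisfies $S_0^{\odot(p+1)}\approx0$.
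\end{lemma}

\begin{proof}
For $j\leq p+1$ we have $\|Q_j(S)\|_K\leq2$, and $t^j-Q_j(t)$ is a combination of $Q_0,\ldots,Q_j$ with coefficients $O(1/d)$. So $S^{\odot j}\approx Q_j(S)$, and $S_0^{\odot(p+1)}=S^{\odot(p+1)}-I\approx0$ by \eqref{eq:design}. It also follows that $S\odot K\preceq CK$ and $K\preceq C(I+\sum_{j\leq p}S^{\odot j})$. By the Schur product theorem, $S^{\odot j}\odot K\preceq C^jK$, and then $K\odot K\preceq CK$.

For $\theta\in\Theta$ let $\tilde\theta=\sum_\mu\theta_\mu e_\mu\otimes e_\mu$. Then $\tilde\theta^T(K\otimes K)\tilde\theta=\theta^T(K\odot K)\theta\leq C$. The two inequalities follow from $\theta^T(M\odot M')\theta'=\tilde\theta^T(M\otimes M')\tilde\theta'$ and $\langle\theta,v\odot v'\rangle=\langle\tilde\theta,v\otimes v'\rangle$.
\end{proof}

\begin{definition}
A symmetric matrix $\Delta$, depending on $d$, is a \emph{spike} if $\|\Delta\|_K\leq C$ and
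$$[\Delta]:=\|\Delta\Pi\|_K+\max_\mu|\Delta e_\mu|_K+\|\Delta\odot S\|_K+|\diag\Delta|_K\leq\delta_d ,$$
where $\diag\Delta\in\R^m$ is the diagonal. For a power series $\kappa$ with nonnegative summable coefficients, put
$$M_\kappa:=\sum_{j\leq p}\kappa_jQ_j(S)+\Big(\sum_{j>p}\kappa_j\Big)I .$$
A matrix $G\succeq0$ is \emph{of type $\kappa$} if $G-M_\kappa$ is a spike.
\end{definition}

All estimates below depend on a spike only through the $C$ and the $\delta_d$ in this definition. Spikes form a vector space. A symmetric $M$ with $M\approx0$ and $|\diag M|_K\leq\delta_d$ is a spike.

Let $\Delta$ be a spike and $\Delta^\perp:=\Pi^\perp\Delta\Pi^\perp$. Then $\Delta\approx\Delta^\perp$, and so $|\Delta^\perp e_\mu|=|\Delta^\perp e_\mu|_K\leq\delta_d$. The symmetric matrix $\Delta^\perp\odot\Delta^\perp$ thus has nonnegative entries and row sums at most $\delta_d$. With Lemma \ref{lem:algebra} we obtain
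\begin{equation}\label{eq:nilpotent}
\Delta\odot\Delta\approx0,\qquad\Delta\odot S_0\approx0,\qquad\operatorname{tr}\big((\Delta^\perp)^2\big)\leq\delta_dm .
\end{equation}

For $z\sim\mathcal N(0,G)$ put $\cC_\varphi(G):=\E[\varphi(z)\varphi(z)^T]$. Let $F(t_1,t_2,t_3):=\E[\varphi(N_1)\varphi(N_2)]$, where $(N_1,N_2)$ is centered Gaussian with variances $t_1,t_2$ and covariance $t_3$.

\begin{proposition}\label{prop:linear}
Let $\kappa$ be nonconstant, let $G=M_\kappa+\Delta$ be of type $\kappa$, and let $\varphi$ be measurable with $|\varphi(t)|\leq A(1+t^2)$. Put $\tilde\kappa(t):=F(\kappa(1),\kappa(1),\kappa(t))$ and $F':=\partial_3F(\kappa(1),\kappa(1),\kappa_0)$. Then, uniformly in $\varphi$,
$$\|\cC_\varphi(G)-M_{\tilde\kappa}-F'\Delta\|_K+|\diag\cC_\varphi(G)-\tilde\kappa(1)\one|_K\leq A^2\delta_d .$$
In particular $\|\cC_\varphi(G)\|_K\leq CA^2$.
\end{proposition}

\begin{proof}
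We may take $A=1$. The function $F$ is the integral of $\varphi\otimes\varphi$ against a Gaussian density, which is nondegenerate at $(\kappa(1),\kappa(1),\kappa_0)$. So $F$ is holomorphic and bounded on a polydisc around this point, uniformly in $\varphi$. Its Taylor coefficients there satisfy $|F_{ijl}|\leq C^{1+i+j+l}$.

Let $v=\diag\Delta$, and let $E$ be the matrix $G-\kappa_0\one\one^T$ with its diagonal set to zero. By Lemma \ref{lem:algebra},
\begin{equation}\label{eq:Mk}
M_\kappa\approx\kappa_0\one\one^T+\sum_{j=1}^p\kappa_jS_0^{\odot j}+(\kappa(1)-\kappa_0)I,\qquad E\approx\sum_{j=1}^p\kappa_jS_0^{\odot j}+\Delta .
\end{equation}
By \eqref{eq:nilpotent}, $E^{\odot(p+1)}\approx0$. Hence the entries of $E$ tend to zero uniformly, and $\|E^{\odot l}\|_K\leq C\delta_d^{\lfloor l/(p+1)\rfloor}$ for all $l$. Consider the convergent series
$$T:=\sum_{i,j,l\geq0}F_{ijl}\,(v\one^T)^{\odot i}\odot(\one v^T)^{\odot j}\odot E^{\odot l},$$
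where zeroth powers equal $\one\one^T$. The terms with $i+j\geq1$ or $l>p$ have total norm at most $\delta_d$. Expanding the other terms with \eqref{eq:nilpotent} and $S_0^{\odot(p+1)}\approx0$, we get
$$T\approx\tilde\kappa_0\one\one^T+\sum_{j=1}^p\tilde\kappa_jS_0^{\odot j}+F'\Delta .$$
Expanding $t\mapsto\E\varphi^2(\sqrt tN)$ around $\kappa(1)$ in the same way gives the assertion on $\diag\cC_\varphi(G)$. The matrices $T$ and $\cC_\varphi(G)$ agree off the diagonal, and $|T_{\mu\mu}-\tilde\kappa_0|\leq\delta_d$. So $\cC_\varphi(G)\approx T+(\tilde\kappa(1)-\tilde\kappa_0)I$. We conclude by \eqref{eq:Mk} for $\tilde\kappa$.
\end{proof}

\subsection{A representation of the output covariance}

Let $\cF_\ell$ be generated by the parameters of the first $\ell$ layers. As in \cite{Hanin,MPT}, conditionally on $\cF_{\ell-1}$ the vectors $z_j^{(\ell)}=Z_j^{(\ell)}(\underline x)$ are i.i.d.\ with law $\mathcal N(0,G^{(\ell-1)})$. Here $G^{(0)}=M_{\kappa^{(0)}}$ and
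\begin{equation}\label{eq:recursion}
G^{(\ell)}=C_b\one\one^T+C_W\cC_\sigma(G^{(\ell-1)})+C_W\Xi_\ell,\qquad\Xi_\ell:=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\sigma(z_j^{(\ell)})\sigma(z_j^{(\ell)})^T-\cC_\sigma(G^{(\ell-1)}).
\end{equation}
Our aim is to show that $\Xi_\ell$ is a spike with overwhelming probability.

Fix $\ell$, a matrix $G=M_\kappa+\Delta$ of type $\kappa=\kappa^{(\ell-1)}$, and $z\sim\mathcal N(0,G)$. We first separate the mean $\zeta:=\langle\theta_0,z\rangle$, where $\theta_0=\one/m$. We have $\theta_0\in C\Theta$ and $\Pi\theta_0=\theta_0$, so $|\Delta\theta_0|_K\leq\delta_d$. The matrix $M=M_\kappa-\kappa_0\one\one^T$ satisfies $0\preceq M\preceq CK$ and $\|M\|\leq CD$, so $|M\theta_0|_K\leq C|M^{1/2}\theta_0|\leq\delta_d$. Thus $|G\theta_0-\kappa_0\one|_K\leq\delta_d$ and $|\Var\zeta-\kappa_0|\leq\delta_d$. Since $\kappa_0\geq C_b>0$, regression on $\zeta$ gives
$$z=\zeta(\one+\mathbf e)+z',\qquad|\mathbf e|_K\leq\delta_d ,$$
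where $z'$ is independent of $\zeta$, and both $\mathbf e$ and $z'$ are orthogonal to $\one$. By Lemma \ref{lem:algebra}, the covariance $G'=G-(\Var\zeta)(\one+\mathbf e)(\one+\mathbf e)^T$ of $z'$ is of type $\kappa-\kappa_0$. By \eqref{eq:K}, $\theta^TK\theta\leq CD|\theta|^2$ for $\theta\perp\one$. Therefore
\begin{equation}\label{eq:centered}
\|G'\|\leq CD,\qquad|\mathbf e|\leq\delta_d\sqrt D .
\end{equation}
We write $z'=G'^{1/2}\mathbf g$ with $\mathbf g$ standard Gaussian, and we apply \eqref{eq:pisier} and \eqref{eq:herbst} to functions of $\mathbf g$, conditionally on $\zeta$.

\begin{lemma}\label{lem:moments}
Let $Y_\theta:=\langle\theta,\sigma(z)\rangle$. Uniformly in $\theta,\theta'\in\Theta$ and $\mu$, the following statements hold.
\begin{enumerate}
\item[(i)] $\E Y_\theta^2\leq C$, $\;\E[Y_\theta^2|\zeta]\leq\delta_dD(1+\zeta^2)$, and $\E e^{cY_\theta^2/D}\leq1+C/D$.
\item[(ii)] Let $V$ be one of the variables
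$$Y_\theta Y_{\Pi\theta'},\qquad Y_\theta\,\sigma(z_\mu),\qquad|X^T(\theta\odot\sigma(z))|^2/d,\qquad\langle\theta,\sigma^2(z)\rangle .$$
Then $\E|V|\leq C$ and $\|V\|_q\leq q\,\delta_dD$ for all $q\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds $\E Y_\theta^2\leq C$ and $\E|V|\leq C$ follow from Proposition \ref{prop:linear} for $\sigma$ and $\sigma^2$. For the third variable we also use $\E V=\theta^T(\cC_\sigma(G)\odot S)\theta$ and Lemma \ref{lem:algebra}.

(i) Proposition \ref{prop:linear}, applied to $G'$ and $\sigma(t+\cdot)$, gives $\E\langle\theta,\sigma(t\one+z')\rangle^2\leq C(1+t^2)$. Adding $t\mathbf e$ to the argument changes the scalar product by at most $C|t||\mathbf e|$. This proves the second bound. Given $\zeta$, the variable $Y_\theta$ is $C\sqrt D|\theta|$-Lipschitz in $\mathbf g$. For small $c$, \eqref{eq:herbst} gives
$$\E e^{cY_\theta^2/D}\leq\E e^{T}\leq1+\E Te^T,\qquad T:=2c\,\E[Y_\theta^2|\zeta]/D\leq\delta_d(1+\zeta^2).$$
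The event $\{T\leq1\}$ contributes at most $e\,\E T\leq C/D$ to $\E Te^T$. The contribution of its complement is superpolynomially small.

(ii) By \eqref{eq:pisier} and (i), $\|Y_\theta\|_q\leq\sqrt{qD}(\delta_d+C|\theta|)$. Moreover $|\Pi\theta'|\leq\delta_d$ by \eqref{eq:K}, and $\|\sigma(z_\mu)\|_q\leq C\sqrt q$. This settles the first two variables.

Let $T(z)=|X^T(\theta\odot\sigma(z))|/\sqrt d$. By H\"older's inequality and \eqref{eq:l4}, $T$ is $\delta_dD^{1/4}$-Lipschitz for the norm $|\cdot|_4$. From $|v|_4^2\leq|v||v|_\infty$ and \eqref{eq:centered} we get $|G'^{1/2}v|_4\leq CD^{1/4}|v|$ and $|\mathbf e|_4\leq D^{1/4}$. Hence $T(z)$ is $\delta_d\sqrt D$-Lipschitz in $\mathbf g$, and it differs from $T(\zeta\one+z')$ by at most $\delta_d\sqrt D|\zeta|$. Also
$$\E T(t\one+z')^2=\theta^T\big(\cC_{\sigma(t+\cdot)}(G')\odot S\big)\theta\leq C(1+t^2).$$
Thus $\|T(z)\|_q\leq\delta_d\sqrt{qD}$, which settles the third variable.

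The gradient of the fourth variable is at most $C\sqrt D(\sum_\mu\theta_\mu^2(1+z_\mu^2))^{1/2}$, whose $L^q$ norm is at most $C\sqrt{qD}$. Arguing as in (i), $|\E[V|\zeta]|\leq C(1+\zeta^2)(1+|\mathbf e|)$. By \eqref{eq:pisier}, $\|V\|_q\leq Cq\sqrt D$.
\end{proof}

\begin{proposition}\label{prop:representation}
For every $R>0$ there are decreasing events $\cG_\ell\in\cF_\ell$, with $P(\cG_0)=1$, such that $P(\cG_\ell^c|\cF_{\ell-1})\leq e^{-Rm}$ on $\cG_{\ell-1}$, and $G^{(\ell)}$ is of type $\kappa^{(\ell)}$ on $\cG_\ell$. On $\cG_L$,
\begin{equation}\label{eq:representation}
G^{(L)}\approx M_{\kappa^{(L)}}+\sum_{\ell=1}^L\chi_\ell\,\Xi_\ell .
\end{equation}
Moreover $\E[\|\Xi_\ell\|_K|\cF_{\ell-1}]=o(1)$ on $\cG_{\ell-1}$. All the constants are deterministic and may depend on $R$.
\end{proposition}

\begin{proof}
We argue by induction, conditionally on $\cF_{\ell-1}$ and on the event $\cG_{\ell-1}$. Write $n=n_\ell$, and recall that $n/D\geq cm$. By Lemma \ref{lem:moments}(i), the average of $n$ independent copies of $Y_\theta^2$ exceeds $M$ with probability at most $e^{-(cM-C)n/D}$. A union bound over a $1/4$-net of $\Theta$ with at most $9^m$ points gives $\|\Xi_\ell\|_K\leq C$ outside an event of probability $e^{-Rm}/2$.

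Let $V$ be as in Lemma \ref{lem:moments}(ii), with $\|V\|_q\leq q\delta D$ and $\delta=d^{-c}$. Then $P(|V|>t\delta D)\leq Ce^{-t/e}$. Put $\beta=1/(\sqrt\delta D)$. Splitting at $|V|=\delta^{3/4}D$ and using $\E|V|\leq C$, we get $\E[V^2e^{\beta|V|}]\leq C\delta^{3/4}D$. Hence $\log\E e^{\pm\beta(V-\E V)}\leq C\beta\delta^{1/4}$. So the average of $n$ copies of $V$ is within $(C+1)\delta^{1/4}$ of $\E V$, outside an event of probability
$$2\exp(-n\beta\delta^{1/4})\leq2\exp(-cm\delta^{-1/4}).$$
The four variables $V$ correspond to the four terms of $[\Xi_\ell]$. A union bound over $e^{O(m)}$ net points gives $[\Xi_\ell]\leq\delta_d$ outside an event of probability $e^{-Rm}/2$.

Let $\cG_\ell$ be the part of $\cG_{\ell-1}$ where these two bounds hold, so that $\Xi_\ell$ is a spike. Apply Proposition \ref{prop:linear} with $\varphi=\sigma$ and $\kappa=\kappa^{(\ell-1)}$. Then $C_b+C_W\tilde\kappa=\kappa^{(\ell)}$ and $C_WF'=a_\ell/a_{\ell-1}$. By \eqref{eq:recursion}, $\Delta_\ell:=G^{(\ell)}-M_{\kappa^{(\ell)}}$ is a spike on $\cG_\ell$, and
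$$\Delta_\ell\approx\frac{a_\ell}{a_{\ell-1}}\Delta_{\ell-1}+C_W\Xi_\ell .$$
This gives \eqref{eq:representation}. The last assertion is \eqref{eq:rows} for $V_j=K^{-1/2}\sigma(z_j^{(\ell)})$, since $\E\max_j|V_j|^2\leq Cm\log n$.
\end{proof}

\subsection{Large deviations of a single neuron}

We keep $z\sim\mathcal N(0,G)$, with $G=M_\kappa+\Delta$ of type $\kappa=\kappa^{(\ell-1)}$. Put $a=a_{\ell-1}$, $b=b_{\ell-1}$ and $\bar\sigma(t)=\E\sigma(t+\sqrt bN)$. Let $\Pi_1$ be the orthogonal projection onto the span of $\one$ and the columns of $X$. Define $\st\in\R$, $\sw\in\R^d$ and $\xi\in\R^m$ by
$$\Pi_1z=\st\one+\sqrt aX\sw,\qquad\xi=z-\Pi_1z .$$
We call $\mathcal N(0,\kappa_0)\otimes\mathcal N(0,I/d)$ the \emph{reference law} of $(\st,\sw)$.

\begin{lemma}\label{lem:neuron}
(i) The covariance of $(\st/\sqrt{\kappa_0},\sqrt d\,\sw)$ is within $\delta_d$ of the identity in operator norm.

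(ii) For every fixed $M>0$ we have $\E e^{M|\xi|^2/D}\leq e^{CMd}$.

(iii) Let $\mathcal E_r:=m^{-1}\langle r,\sigma(z)-\bar\sigma(\Pi_1z)\rangle$. For every fixed $M>0$ we have $\E e^{Md\mathcal E_r^2}=e^{o(d)}$, uniformly over deterministic $r$ with $|r|\leq C\sqrt m$.
\end{lemma}

\begin{proof}
The matrix $M':=M_\kappa-\kappa_0\one\one^T-aS$ is positive semidefinite, has diagonal $b\one$, and has norm at most $\delta_dD$.

(i) Let $(\beta_0,\beta)\in\R^{1+d}$ be a unit vector. Then $\beta_0\st/\sqrt{\kappa_0}+\sqrt d\langle\beta,\sw\rangle=\langle\theta,z\rangle$, where $\theta=\Pi_1\theta$ is determined by $\langle\one,\theta\rangle=\beta_0/\sqrt{\kappa_0}$ and $X^T\theta=\sqrt{d/a}\,\beta$. Thus $\theta^T(\kappa_0\one\one^T+aS)\theta=1$. By \eqref{eq:design}, $|\theta|^2\leq C/D$. So $\theta^TM'\theta\leq\delta_d$, and $\theta\in C\Theta$ by \eqref{eq:K}. Since $\theta=\Pi\theta$, also $|\theta^T\Delta\theta|\leq\delta_d$.

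(ii) By \eqref{eq:K}, the covariance of $\xi$ has norm at most $\delta_dD$. As $\E|\xi|^2\leq Cm$, the claim follows from \eqref{eq:herbst}.

(iii) We have $\xi_\mu=\langle\theta,z\rangle$ with $\theta=e_\mu-\Pi_1e_\mu$, and $|\Pi_1e_\mu|^2\leq C/D$. Hence $\theta^TM_\kappa\theta=\theta^TM'\theta=b+O(\delta_d)$. In the same way $\theta\in C\Theta$, and so $\Pi_1e_\mu\in C\Theta$. It follows that $|\Delta\theta|_K\leq C[\Delta]$, and $\Var\xi_\mu\to b$ uniformly in $\mu$.

For fixed $(t,w)$ consider
$$\frac1m\big\langle r,\sigma(t\one+\sqrt aXw+\xi)-\bar\sigma(t\one+\sqrt aXw)\big\rangle .$$
Its mean is $o(1)$, uniformly in $(t,w)$. It is a $\sqrt{\delta_d/d}$-Lipschitz function of a standard Gaussian vector, and it is $C$-Lipschitz in $(t,w)$. The set $\{t^2\leq Bd,\ |w|\leq B\}$ has a net of any fixed mesh with $e^{O(d)}$ points. By (i), $(\st,\sw)$ leaves this set with probability at most $e^{-c_Bd}$, where $c_B\to\infty$ as $B\to\infty$. By \eqref{eq:herbst} and a union bound, $d^{-1}\log P(|\mathcal E_r|>\eta)\to-\infty$ for all $\eta>0$. No independence between $\xi$ and $(\st,\sw)$ is needed here. Finally $|\mathcal E_r|\leq C(1+|\xi|/\sqrt m)$, so (ii) and the Cauchy--Schwarz inequality conclude the proof.
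\end{proof}

Under the reference law, $\sw'$ is Gaussian and $d|\sw''|^2$ is an independent chi-square variable. By Stirling's formula, the density of $(\sw',|\sw''|^2)$ is
\begin{equation}\label{eq:density}
c_d\,s^{-1-k/2}e^{-d\,h(v,s)/2},\qquad c_d=e^{o(d)} .
\end{equation}
The next lemma produces the sharp constant.

\begin{lemma}\label{lem:sharp}
Let $r$ represent $\rho$, and put $V:=\langle\Pi^\perp r,\sigma(z)\rangle^2/(mD)$ and
$$\varrho_\ell:=\sup_{t,v,s}|\langle\rho,\psi_{(\ell,t,v,s)}\rangle|/\sqrt{h(v,s)}<\infty .$$
If $\beta>0$ and $2\beta\varrho_\ell^2<1$, then $\E[e^{\beta V}-1-\beta V]=o(1/D)$.
\end{lemma}

\begin{proof}
Let $\theta=\Pi^\perp r/\sqrt m\in C\Theta$, so that $V=Y_\theta^2/D$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:step1}
\|Y_\theta\|_q\leq C\sqrt{qD}\,\big(\delta_d+(q/d)^{1/8}\big)\qquad(2\leq q\leq d).
\end{equation}
The gradient of $Y_\theta$ in $\mathbf g$ has norm $\Gamma(z):=|G'^{1/2}(\theta\odot\sigma'(z))|$. Put $\eta=(q/d)^{1/4}$ and $\theta^\eta_\mu=m^{-1/2}r_\mu1_{\{|r_\mu|\leq\eta^{-1/2}\}}$. By Definition \ref{def:represents}, $|\theta-\theta^\eta|\leq\delta_d+C\sqrt\eta$. By Condition \ref{cond:sigma} there are uniformly bounded, $C/\eta$-Lipschitz functions $\varphi_1,\varphi_2$ with $|\sigma'-\varphi_1|\leq\varphi_2$, and $\varphi_2\leq C\eta$ outside the $2\eta$-neighborhood of $\Sigma$. Indeed, $\varphi_1$ can be taken to be a mollification of $\sigma'$. Define
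$$\tilde\Gamma(z):=|G'^{1/2}(\theta^\eta\odot\varphi_1(z))|+\|G'\|^{1/2}|\theta^\eta\odot\varphi_2(z)| .$$
This function is $C\eta^{-3/2}d^{-1/2}$-Lipschitz in $z$, and
$$\Gamma-C\sqrt D(\delta_d+\sqrt\eta)\leq\tilde\Gamma\leq\Gamma+C\sqrt D\big(\delta_d+\sqrt\eta+|\theta^\eta\odot\varphi_2|\big).$$
By Lemma \ref{lem:algebra} and Proposition \ref{prop:linear}, uniformly in $t\in\R$,
$$\E\Gamma(t\one+z')^2=\theta^T\big(G'\odot\cC_{\sigma'(t+\cdot)}(G')\big)\theta\leq C .$$
Also $\E\varphi_2(t+z'_\mu)^2\leq C\eta$, because $\Var z'_\mu\geq c$. So $\E\tilde\Gamma(t\one+z')\leq C\sqrt D(\delta_d+\sqrt\eta)$. The Lipschitz bound, \eqref{eq:centered} and \eqref{eq:pisier} now give
$$\|\Gamma(z)\|_q\leq C\sqrt D\big(\delta_d+\sqrt\eta+\eta^{-3/2}\sqrt{q/d}\big)\leq C\sqrt D\big(\delta_d+(q/d)^{1/8}\big).$$
Then \eqref{eq:step1} follows from \eqref{eq:pisier} and Lemma \ref{lem:moments}(i).

\emph{Step 2.} We show that $\E e^{\beta'V}=e^{o(d)}$ whenever $\beta'>0$ and $2\beta'\varrho_\ell^2<1$. Write $\mathsf h=h(\sw',|\sw''|^2)$, and note that $|\sw|^2\leq2\mathsf h+2$. Apply \eqref{eq:ulln} to the Lipschitz function $\bar\sigma(\st+\sqrt a\,\cdot)$ and the vector $\sw$. This yields
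$$\sqrt{V/d}=\frac1m|\langle\Pi^\perp r,\sigma(z)\rangle|\leq\varrho_\ell\sqrt{\mathsf h}+o(1)|\sw|+|\mathcal E_{\Pi^\perp r}| .$$
So $\beta'V\leq d(\vartheta\mathsf h/2+o(1)+M\mathcal E_{\Pi^\perp r}^2)$ for some $\vartheta<1$ and some $M$. By Lemma \ref{lem:neuron}(i), the density of $\sw$ with respect to its reference law is at most $e^{o(d)(1+\mathsf h)}$. By \eqref{eq:density}, $\E e^{\vartheta'd\mathsf h/2}=e^{o(d)}$ for all $\vartheta'\in(0,1)$. The claim follows from H\"older's inequality and Lemma \ref{lem:neuron}(iii).

\emph{Step 3.} In \eqref{eq:step1} we may take $\delta_d=d^{-c_0}$ with $c_0\leq1/9$. For $d^{-c_0}\leq t\leq d$ let
$$q=c_1t\min\{d^{2c_0},(d/t)^{1/5}\}.$$
If $c_1$ is small, then $c_1d^{c_0}\leq q\leq d$ and $\|Y_\theta\|_q^2\leq tD/e^2$. Hence $P(V>t)\leq e^{-q}$. If $c_2$ is small and $t\leq c_2d$, then $q\geq2(\beta+1)t$. Therefore
$$P(V>t)\leq e^{-c_1d^{c_0}/2}\,e^{-(\beta+1)t}\qquad(d^{-c_0}\leq t\leq c_2d).$$
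Thus $\E[e^{\beta V};d^{-c_0}<V\leq c_2d]$ is superpolynomially small. Since $P(V>c_2d)\leq e^{-c_2d}$, H\"older's inequality and Step 2 with $\beta'>\beta$ show that $\E[e^{\beta V};V>c_2d]$ is exponentially small. On $\{V\leq d^{-c_0}\}$ we have $e^{\beta V}-1-\beta V\leq Cd^{-c_0}V$, and $\E V\leq C/D$.
\end{proof}

\begin{lemma}\label{lem:special}
Fix $\omega=(\ell,t,v,s)$ and $\eta>0$. There is an event $B$, depending on $z$, such that
$$P(B)\geq e^{-d\,h(v,s)/2-o(d)},\qquad\big|\E[\sigma(z)|B]-\psi_\omega(\uu)\big|\leq\eta\sqrt m,\qquad\E[|\sigma(z)|^2|B]\leq Cm .$$
\end{lemma}

\begin{proof}
Let $B=\{|\st-t|+|\sw'-v|+||\sw''|^2-s|\leq\eta'\}$, with $\eta'$ small. By Lemma \ref{lem:neuron}(i), on $B$ the density of $(\st,\sw)$ with respect to the reference law lies between $e^{-o(d)}$ and $e^{o(d)}$. So the first bound follows from \eqref{eq:density}. Jensen's inequality gives $\E[F|B]\leq\log(\E e^F/P(B))$ for any $F$. With Lemma \ref{lem:neuron}(ii) this gives $\E[|\xi|^2|B]\leq Cm$, and hence the third bound. With Lemma \ref{lem:neuron}(iii) it gives $\E[\mathcal E_r^2|B]\to0$, uniformly in $|r|=\sqrt m$.

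Fix such an $r$ and let $\mathsf n=\sw''/|\sw''|$. On $B$, the quantity $m^{-1}\langle r,\bar\sigma(\Pi_1z)\rangle$ is within $C\eta'$ of
$$F(\mathsf n):=\frac1m\sum_\mu r_\mu\,\bar\sigma\big(t+\sqrt a\langle v,u_\mu\rangle+\sqrt{as}\,\langle\mathsf n,x_\mu''\rangle\big).$$
The function $F$ is $C$-Lipschitz. Under the reference law, $\mathsf n$ is uniform and independent of $B$. So its true law given $B$ has density at most $e^{o(d)}$ with respect to the uniform law. Concentration on the sphere gives $\E[F(\mathsf n)|B]=\int F+o(1)$, where $\int F$ is the uniform average.

For uniform $\mathsf n$, the law of $\langle\mathsf n,x_\mu''\rangle$ is within $o(1)+C|u_\mu|/\sqrt d$ of $\mathcal N(0,1)$ in $1$-Wasserstein distance. Since $\sum_\mu|u_\mu|^2\leq Cm$, we get $\int F=m^{-1}\langle r,\psi_\omega(\uu)\rangle+o(1)$. All errors are uniform in $r$. Taking the supremum over $r$ proves the second bound.
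\end{proof}

\subsection{Two matching estimates for the network}

\begin{proposition}\label{prop:upper}
Let $r$ represent $\rho$, with $\|\rho\|_*\leq1$, and put $\bar r=\Pi^\perp r$. For every $R$,
$$\E\big[e^{\bar r^TG^{(L)}\bar r/2};\cG_L\big]\leq e^{\tau^2|r|^2/2+o(m)} .$$
\end{proposition}

\begin{proof}
On $\cG_L$ we have $\bar r^TG^{(L)}\bar r\leq Cm$. Replacing $r$ by $(1-\eta)r$ and letting $\eta\to0$ afterwards, we may assume $\|\rho\|_*<1$. By \eqref{eq:representation}, on $\cG_L$,
$$\bar r^TG^{(L)}\bar r=\tau^2|\bar r|^2+\sum_\ell\chi_\ell\,\bar r^T\Xi_\ell\bar r+o(m).$$
By successive conditioning, it suffices to show that $\E[e^{\chi_\ell\bar r^T\Xi_\ell\bar r/2}|\cF_{\ell-1}]\leq e^{o(m)}$ on $\cG_{\ell-1}$. Put $\beta_d=\chi_\ell mD/(2n_\ell)$, which tends to $\Lambda_\ell/2$. With $V$ as in Lemma \ref{lem:sharp}, the logarithm of this conditional expectation is
$$n_\ell\log\E e^{\beta_d(V-\E V)}\leq n_\ell\,\E[e^{\beta_dV}-1-\beta_dV].$$
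Since $\Lambda_\ell\varrho_\ell^2\leq\|\rho\|_*^2<1$, there is $\beta>\Lambda_\ell/2$ with $2\beta\varrho_\ell^2<1$. The ratio $(e^{\beta V}-1-\beta V)/\beta$ increases with $\beta$. By Lemma \ref{lem:sharp}, the right side is at most $n_\ell\beta_d\,o(1/D)=o(m)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\|g\|_\cB<\infty$, $\eta>0$ and $R>\|g\|_\cB$. There is a finite linear combination $\psi$ of the $\psi_\omega$, not depending on the data, with $\|\sP\psi-g\|\leq\eta$, and there are events $\mathcal A\in\cF_L$, $\mathcal A\subset\cG_L$, with
$$P(\mathcal A)\geq e^{-m\|g\|_\cB/2-o(m)},$$
such that the following holds on $\mathcal A$. For some vector $\phi$ with $|\phi-\psi(\uu)|\leq\eta\sqrt m$,
\begin{equation}\label{eq:lower}
G^{(L)}\succeq(1-o(1))\tau^2I+\delta_d^{-1}\Pi+\frac{\phi\phi^T}{m(\|g\|_\cB+\eta)} .
\end{equation}
\end{proposition}

\begin{proof}
By the definition of $\cB$, we can take $\psi=\sum_i\beta_i\psi_{\omega_i}$ with $\beta_i\neq0$, $\Lambda_{\ell_i}>0$ and $\sum_i|\beta_i|\sqrt{h_i/\Lambda_{\ell_i}}\leq\|g\|_\cB$, where $h_i=h(v_i,s_i)$. Put $\nu_i=|\beta_i|/\sqrt{h_i\Lambda_{\ell_i}}$. Then
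\begin{equation}\label{eq:balance}
\sum_i\nu_ih_i=\sum_i\frac{\beta_i^2}{\nu_i\Lambda_{\ell_i}}\leq\|g\|_\cB .
\end{equation}
Choose disjoint groups of neurons, the $i$-th one consisting of $\lfloor\nu_iD\rfloor$ neurons of layer $\ell_i$. Let $\phi_i$ be the average of $\sigma(z_j^{(\ell_i)})$ over this group. In layer $\ell$, given $\cF_{\ell-1}$ and on $\cG_{\ell-1}$, we impose three requirements.

First, every neuron of a group $i$ with $\ell_i=\ell$ realizes the event of Lemma \ref{lem:special}, for $\omega_i$ and a small tolerance $\eta'$. Second, $|\phi_i-\psi_{\omega_i}(\uu)|\leq2\eta'\sqrt m$ for these groups. Given the first requirement, this has probability tending to one by Chebyshev's inequality, as $D\to\infty$. Third, the empirical second moment matrix of $\sigma(z_j^{(\ell)})$ over the other $n_\ell-O(D)$ neurons is within $o(1)$ of $\cC_\sigma(G^{(\ell-1)})$ in the norm $\|\cdot\|_K$. This is independent of the first two requirements. Its probability tends to one by the last assertion of Proposition \ref{prop:representation}, applied to these neurons.

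Together the requirements have conditional probability at least $\exp(-\frac m2\sum_{i:\ell_i=\ell}\nu_ih_i-o(m))$. This is much larger than $e^{-Rm}$, so the same bound holds after intersecting with $\cG_\ell$. Let $\mathcal A$ be the intersection over all layers. Its probability is as stated, by \eqref{eq:balance}.

We have $\chi_{\ell_i}\lfloor\nu_iD\rfloor/n_{\ell_i}\sim\nu_i\Lambda_{\ell_i}/m$. So, on $\mathcal A$, \eqref{eq:representation} and Jensen's inequality give
$$G^{(L)}\succeq M_{\kappa^{(L)}}-o(1)K+\frac{1-o(1)}m\sum_i\nu_i\Lambda_{\ell_i}\phi_i\phi_i^T .$$
All coefficients of $\kappa^{(L)}$ are positive, so $M_{\kappa^{(L)}}\succeq\tau^2I+c(K-I)$. Take $\phi=\sum_i\beta_i\phi_i$. Then \eqref{eq:lower} follows from \eqref{eq:K}, the Cauchy--Schwarz inequality and \eqref{eq:balance}.
\end{proof}

We shall combine \eqref{eq:lower} with an elementary inequality. Let $A_i\succeq0$, let $A\succeq\sum_iA_i$ be invertible, and let $y_i$ belong to the range of $A_i$. Then, with $A_i^+$ the pseudoinverse,
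\begin{equation}\label{eq:split}
\Big(\sum_iy_i\Big)^TA^{-1}\Big(\sum_iy_i\Big)=\sup_\theta\Big\{2\sum_i\langle\theta,y_i\rangle-\theta^TA\theta\Big\}\leq\sum_iy_i^TA_i^+y_i .
\end{equation}

\subsection{Proof of Theorem \ref{th:LDP}}

Apply Lemma \ref{lem:data} to $\rho=H_i$ and $F=H_iH_j$. Fix $J$, and identify $\R^J$ with the span $\cH_J$ of $H_1,\ldots,H_J$. We denote by a superscript $J$ the projection onto the first $J$ coordinates, and put $\mathcal I_J(f):=\inf\{\mathcal I(\tilde f):\tilde f^J=f\}$. This function is finite and convex on $\cH_J$. By \eqref{eq:rate}, its Legendre transform at $\rho\in\cH_J$ is $\tau^2\|\rho\|^2/2$ if $\|\rho\|_*\leq1$, and $\infty$ otherwise. Hence
$$\mathcal I_J(f)=\sup\big\{\langle\rho,f\rangle-\tau^2\|\rho\|^2/2:\ \rho\in\cH_J,\ \|\rho\|_*\leq1\big\}.$$

Given $\cF_L$, the vector $Z(\underline x)$ has law $\mathcal N(0,G^{(L)})$. So Proposition \ref{prop:upper}, with $r=\rho(\uu)$, gives
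$$\E\big[e^{m\langle\rho,\mathcal Z_d^J\rangle};\cG_L\big]\leq e^{m\tau^2\|\rho\|^2/2+o(m)}\qquad(\rho\in\cH_J,\ \|\rho\|_*\leq1).$$
These $\rho$ form a neighborhood of the origin. The Chernoff argument in \cite[Theorem 2.3.6(a)]{DZ}, applied to the measures $P(\mathcal Z_d^J\in\cdot\,;\cG_L)$, gives the upper bound for closed sets with rate $\mathcal I_J$. Since $P(\cG_L^c)\leq Le^{-Rm}$ and $R$ is arbitrary, the upper bound holds for $\mathcal Z_d^J$.

For the lower bound, fix $f\in\cH_J$ and an open ball $O$ centered at $f$. Take $g$ and $\eta$ as in Proposition \ref{prop:lower}, and put $\bar r_i=\Pi^\perp H_i(\uu)$. Given $\cF_L$, the vector $\mathcal Z_d^J$ has law $\mathcal N(0,A/m)$, where $A_{ij}=\bar r_i^TG^{(L)}\bar r_j/m$. The matrix $(\langle\bar r_i,\bar r_j\rangle/m)$ tends to the identity. So, on $\mathcal A$, the matrix $A$ is bounded and
$$A\succeq(1-o(1))\tau^2I+\frac{\bar\phi\bar\phi^T}{\|g\|_\cB+\eta},\qquad\bar\phi_i:=\frac1m\langle\bar r_i,\phi\rangle .$$
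By \eqref{eq:ulln} with $w''=0$, we have $|\bar\phi-g^J|\leq2\eta+o(1)$. Shifting the Gaussian law and using the symmetry of the ball, we get $P(\mathcal Z_d^J\in O|\cF_L)\geq\frac12e^{-mf^TA^{-1}f/2}$ on $\mathcal A$. We bound $f^TA^{-1}f$ by \eqref{eq:split}, with $f=(f-\bar\phi)+\bar\phi$. Multiplying by $P(\mathcal A)$ and letting $\eta\to0$, we obtain
$$\liminf_{d\to\infty}\frac1m\log P(\mathcal Z_d^J\in O)\geq-\frac{\|f-g^J\|^2}{2\tau^2}-\|g\|_\cB .$$
The supremum of the right side over $g$ is $-\mathcal I_J(f)$.

The Dawson--G\"artner theorem \cite[Theorem 4.6.1]{DZ} now gives the LDP on $\R^{\mathbb N}$, with good rate function $\sup_J\mathcal I_J(f^J)$. On $\cH$ the function $\mathcal I$ is convex, continuous and coercive, because $\|g\|_\cB\geq c\|g\|$. So its level sets are weakly compact, and this supremum equals $\mathcal I(f)$.\qed

\subsection{Proof of Theorem \ref{th:post}}

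The objective in \eqref{eq:lasso} is strongly convex and lower semicontinuous. Its unique minimizer is characterized by
\begin{equation}\label{eq:kkt}
\|\rho\|_*\leq1\quad\text{and}\quad\langle\rho,\widehat g\rangle=\|\widehat g\|_\cB,\qquad\text{where }\rho:=\frac{\sP f_*-\widehat g}{\bar\tau^2}=\frac{f_*-\widehat f}{\bar\tau^2}.
\end{equation}
Since $\cB$ is bounded in $L^4(\gamma)$, we have $\rho\in L^4(\gamma)$. By Lemma \ref{lem:data} we may assume that $r:=(y-\widehat f(\uu))/\bar\tau^2$ represents $\rho$, and that the countably many laws of large numbers used below hold. Put $\bar r=\Pi^\perp r$. Then
\begin{equation}\label{eq:lln}
\frac{|r|^2}m\to\mathfrak r:=\frac{\E\epsilon_1^2+\|f_*-\widehat f\|^2}{\bar\tau^4},\qquad\frac{\langle\bar r,y\rangle}m\to\bar\tau^2\mathfrak r+\|\widehat g\|_\cB .
\end{equation}
Let $A:=\varsigma^2I+G^{(L)}$. Integrating out the last layer,
$$\mathcal M_d=\E\mathcal L,\qquad\mathcal L:=\det(2\pi A)^{-1/2}e^{-y^TA^{-1}y/2}\leq(2\pi\varsigma^2)^{-m/2}.$$

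\emph{Step 1: the spectrum of $A$.} On $\cG_L$ the eigenvalues of $A$ lie in $[\varsigma^2,Cm]$. The compression of $A$ to the range of $\Pi^\perp$ is $\bar\tau^2I+\Delta_L^\perp$, and $\operatorname{tr}((\Delta_L^\perp)^2)\leq\delta_dm$ by \eqref{eq:nilpotent}. The codimension of this range is $O(d^p)=o(m/\log m)$. By Cauchy interlacing,
\begin{equation}\label{eq:spectrum}
\log\det A=m\log\bar\tau^2+o(m),\qquad\operatorname{tr}\big((A^{-1}-\bar\tau^{-2}I)^2\big)=o(m).
\end{equation}

\emph{Step 2: lower bound on the evidence.} Use Proposition \ref{prop:lower} with $g=\widehat g$ and rational $\eta$. The function $\varphi=(I-\sP)(f_*-\psi)$ is a polynomial of degree at most $p$, so $\varphi(\uu)$ is in the range of $\Pi$. Write
$$y=\big(y-\varphi(\uu)-\phi\big)+\varphi(\uu)+\phi .$$
We have $m^{-1}|y-\varphi(\uu)-\psi(\uu)|^2\to\E\epsilon_1^2+\|\sP f_*-\sP\psi\|^2$. By \eqref{eq:lower} and \eqref{eq:split}, on $\mathcal A$,
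$$\frac1my^TA^{-1}y\leq\bar\tau^2\mathfrak r+\|\widehat g\|_\cB+C\eta+o(1),$$
with $C$ independent of $\eta\leq1$. Together with \eqref{eq:spectrum} and the bound on $P(\mathcal A)$, this gives $\mathcal M_d\geq e^{-m\mathfrak F-o(m)}$.

\emph{Step 3: upper bound and concentration.} We have the identity
$$-y^TA^{-1}y=-2\langle\bar r,y\rangle+\bar r^TA\bar r-(A^{-1}y-\bar r)^TA(A^{-1}y-\bar r).$$
Since $A\succeq\varsigma^2I$, Proposition \ref{prop:upper} and \eqref{eq:kkt}--\eqref{eq:spectrum} yield
\begin{equation}\label{eq:concentration}
\E\big[\mathcal L\,e^{\varsigma^2|A^{-1}y-\bar r|^2/2};\cG_L\big]\leq e^{-m\mathfrak F+o(m)} .
\end{equation}
For large $R$, the quantity $\E[\mathcal L;\cG_L^c]$ is exponentially smaller than $e^{-m\mathfrak F}$. This proves \eqref{eq:evidence}. It also shows that, for every $\eta>0$, the posterior probability of $\cG_L\cap\{|A^{-1}y-r|^2\leq\eta m\}$ tends to one.

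\emph{Step 4: the training marginals.} For a law $\nu$ on $\R$, let $\mathsf T_{y'}\nu$ be the law proportional to $e^{-(y'-t)^2/(2\varsigma^2)}\nu(dt)$. Under the posterior, given $\cF_L$, the variable $Z(x_\mu)$ has law
$$\mathcal N\big(y_\mu-\varsigma^2(A^{-1}y)_\mu,\ \varsigma^2-\varsigma^4(A^{-1})_{\mu\mu}\big).$$
If we replace $A^{-1}y$ by $r$ and $(A^{-1})_{\mu\mu}$ by $\bar\tau^{-2}$, this becomes $\mathsf T_{y_\mu}\mathcal N(\widehat f(u_\mu),\tau^2)$. Let $d_{BL}$ be the bounded Lipschitz distance. By Steps 1 and 3,
$$\frac1m\sum_\mu d_{BL}\big(\pi_{x_\mu},\mathsf T_{y_\mu}\mathcal N(\widehat f(u_\mu),\tau^2)\big)\to0 .$$
From now on the data are random again. The summands are bounded and exchangeable, so each of them tends to zero in probability. Apply this to the sample of size $m+1$ obtained by adding $x$, with a label $y'$. By Bayes' formula the new posterior law of $Z(x)$ is $\mathsf T_{y'}\pi_x$. Therefore
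\begin{equation}\label{eq:tilted}
d_{BL}\big(\mathsf T_{y'}\pi_x,\mathsf T_{y'}\mathcal N(\widehat f(u),\tau^2)\big)\to0\quad\text{in probability}.
\end{equation}

\emph{Step 5: tightness.} We claim that $\int t^2\pi_x(dt)$ is bounded in probability. Add $m$ new unlabeled inputs. The enlarged sample satisfies Condition \ref{cond:size}, and we restrict to the data given by Lemma \ref{lem:data} for both samples. Let $\tilde Z\in\R^{2m}$ be the outputs on the enlarged sample, and let $\tilde\Pi$ be the corresponding projection.

By \eqref{eq:design}, the Euclidean norms of a polynomial of degree at most $p$ on the two samples are comparable. Hence $|\tilde Z|\leq C(|Z(\underline x)|+|\tilde\Pi^\perp\tilde Z|)$. On the event $\cG_L$ of the enlarged sample, the conditional covariance of $\tilde\Pi^\perp\tilde Z$ is bounded in operator norm. So for every $R$ there is $M$ with $P(|\tilde\Pi^\perp\tilde Z|^2>Mm)\leq e^{-Rm}$ under the prior. Under the prior we also have $\E|\tilde Z|^4\leq Cm^2$, by the linear growth of $\sigma$. By Step 2, the density of the posterior with respect to the prior is at most $e^{Cm-|y-Z(\underline x)|^2/(2\varsigma^2)}$. Taking $R$ and $M$ large and using the Cauchy--Schwarz inequality, we see that the event
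$$\{|Z(\underline x)|^2>Mm\}\cup\{|\tilde\Pi^\perp\tilde Z|^2>Mm\}$$
contributes $o(1)$ to the posterior mean of $|\tilde Z|^2$. Thus this mean is at most $Cm$, with probability tending to one. By exchangeability of the new inputs, $P(\int t^2\pi_x(dt)>B)\leq C/B+o(1)$, which proves the claim.

Finally, the triples $(\nu,y',t')$ with $\int t^2d\nu,\,|y'|,\,|t'|\leq B$ form a compact set, when laws carry the $1$-Wasserstein distance. On this set $d_{BL}(\mathsf T_{y'}\nu,\mathsf T_{y'}\mathcal N(t',\tau^2))$ is continuous, and it vanishes only if $\nu=\mathcal N(t',\tau^2)$. Since $y'$ and $\widehat f(u)$ are bounded in probability, the theorem follows from \eqref{eq:tilted}.\qed

\subsection{Proof of Corollary \ref{cor:threshold}}

We first check that the functions $\sP\psi_\omega$ span a dense subspace of $\cH$. Let $\rho\in\cH$ be orthogonal to all of them, and let $\varphi(t)=\E\sigma(t+\sqrt{C_W}N)$. Taking $\ell=s=1$, we have $\E[\rho(U)\varphi(t+\langle v,U\rangle)]=0$ for all $t$ and $v$. The derivatives of $\varphi$ are bounded. Differentiating $j$ times along $v$ at the origin, we get $\varphi^{(j)}(t)\E[\rho(U)\langle v,U\rangle^j]=0$. The function $\varphi$ is Lipschitz and not affine, so it is not a polynomial. Hence $\rho$ is orthogonal to all polynomials, and $\rho=0$.

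It follows that $\alpha_c<\infty$, and $\alpha_c>0$ because $\cB$ is bounded. Since $\Lambda_\ell=\alpha^2\chi_\ell$, we have $\|\sP f_*\|_*=\bar\tau^2\alpha/\alpha_c$. By \eqref{eq:kkt}, $\widehat g=0$ if and only if $\alpha\leq\alpha_c$. For every $g$,
$$\mathcal R(\alpha)+2\bar\tau^2\|\widehat g\|_\cB\leq\|\sP f_*-g\|^2+2\bar\tau^2\|g\|_\cB .$$
The choice $g=0$ gives the strict inequality for $\alpha>\alpha_c$. For $g$ in the dense span above, $\|g\|_\cB=O(1/\alpha)$. This gives $\mathcal R(\alpha)\to0$.\qed

\section{Results for deep neural networks with ReLU activation}\label{sec:relu}

Let $\sigma(t)=t_+=\max\{t,0\}$. Let $\mathcal V$ be the closed convex hull in $\cH$ of the functions $\pm\sP(t+\langle e,\cdot\rangle)_+$, with $t\in\R$ and $|e|=1$. The gauge of $\mathcal V$ is the familiar variation norm of \emph{shallow} ReLU networks with unpenalized biases \cite{Bach,SESS}, taken modulo polynomials of degree at most $p$. It turns out that the depth enters $\|\cdot\|_\cB$ only through one constant.

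\begin{proposition}
For the ReLU activation, $\cB=\big(\max_{1\leq\ell\leq L}\sqrt{\Lambda_\ell a_{\ell-1}}\big)\,\mathcal V$.
\end{proposition}

\begin{proof}
By homogeneity, $\psi_\omega/(\sqrt{a_{\ell-1}}|v|)$ is a mixture of functions $(t'+\langle v/|v|,\cdot\rangle)_+$. Since $|v|^2\leq h(v,s)$, one inclusion follows. For the other, take $s=1$, $v=Me$ and $t=M\sqrt{a_{\ell-1}}\,t'$. As $M\to\infty$, the function $\psi_\omega/\sqrt{h(v,s)}$ converges uniformly to $\sqrt{a_{\ell-1}}(t'+\langle e,\cdot\rangle)_+$.
\end{proof}

\begin{example}
In Corollary \ref{cor:threshold}, take $k=p=1$ and the single neuron target $f_*(u)=u_+$. Then $\sP f_*(u)=(|u|-\sqrt{2/\pi})/2$ and $\|\sP f_*\|^2=(\pi-2)/(4\pi)$. The function $F(t)=\langle\sP f_*,(\cdot-t)_+\rangle$ is even, and both $F$ and $F'$ vanish at infinity. Moreover $F''$ is $\sP f_*$ times the Gaussian density, so on $(0,\infty)$ it is first negative and then positive. Hence $F$ decreases on $(0,\infty)$, and $\max|F|=F(0)=\|\sP f_*\|^2$. It follows that $\widehat g=(1-\alpha_c/\alpha)_+\sP f_*$ satisfies \eqref{eq:kkt}, and
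$$\alpha_c=\frac{4\pi(\varsigma^2+\tau^2)}{\pi-2}\;\min_{1\leq\ell\leq L}\sqrt{\frac{a_\ell}{C_Wa_La_{\ell-1}}},\qquad\mathcal R(\alpha)=\frac{\pi-2}{4\pi}\,\min\Big\{1,\frac{\alpha_c^2}{\alpha^2}\Big\}.$$
So, at every depth, the error stays on the plateau of the Gaussian process until $m=\alpha_c\sqrt{nd}$, and afterwards it is proportional to $nd/m^2$. In this phase a wider network predicts worse.
\end{example}

\end{document}
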